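# Dual Coordinate Ascent under a Polyhedral Cone Condition: Free Steering, and Exact Worst-Case Sweep Counts for Power Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact block coordinate ascent on the dual of a linearly constrained program whose cost is one strictly convex, cofinite function plus $K\ge2$ closed convex functions. Suppose that the solution set is nonempty and bounded, and that at one feasible point every effective domain generates a polyhedral cone. We show that the method converges in any order that uses each block infinitely often. Neither continuity of the costs nor existence of a dual solution is needed.

Suppose further that the strictly convex cost is uniformly convex of power $\gamma$ on bounded sets, and that each cost either is locally $\theta$-Hölder on a polyhedral domain or has that point in the relative interior of its domain. Then accuracy $\varepsilon$ is reached in $O(\min\{T^{\gamma-1}\varepsilon^{1-\gamma/\theta},\varepsilon^{1-\beta/\theta}\})$ sweeps. Here $T\le\infty$ bounds the time between updates of a block, and $\beta$ is an explicit function of $K,\gamma,\theta$. In the worst case this bound is exact in $T$ and $\varepsilon$ simultaneously, in a dimension that depends only on $K$.

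## 1. Introduction

Consider the convex program

$$\begin{array}{ll}\text{Minimize}& f(x)=f_0(x_0)+\dots+f_K(x_K)\\ \text{subject to}& A_kx_0+B_kx_k=b_k,\quad k=1,\dots,K,\end{array}\tag{1.1}$$

in which only $f_0$ is strictly convex. Its dual functional $q$ is in general nondifferentiable and may have no maximizer. Tseng [15, Proposition 2] proved that maximizing $q$ over one block of multipliers at a time nevertheless solves (1.1). His theorem needs a bound $T$ on the time between updates of a block, continuity of every $f_k$ on its domain, and a constraint qualification. Its assertion that the dual values converge needs, in addition, a polyhedral domain and a Lipschitz condition at the solution.

Later work relaxed these hypotheses separately. Kiwiel [8] allowed a free-steering order, and inexact line searches, when the whole cost is strictly convex, so that $q$ is differentiable. For quadratic $f_0$ and finite $T$, no constraint qualification is needed [4, 10]; see [7] for other orders. Unbounded level sets were treated in [2] under a relative interior condition, and nonconvex functions in [16]. The standard complexity bounds [3, 6], which give $O(T/\varepsilon)$ sweeps, assume bounded level sets and a Lipschitz gradient for the smooth part. More recent estimates concern quadratic costs in cyclic order [11, 18], or two blocks with suitably bounded multipliers [12].

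We prove three results on (1.1).

1. Tseng's theorem holds without the bound $T$, without continuity, and with the constraint qualification reduced to a polyhedrality condition at one feasible point. The dual values converge with no further hypothesis (Proposition 2).
2. If convexity and continuity have power moduli (Assumption B), there is an explicit bound on the number of sweeps, whether or not a dual solution exists (Proposition 3).
3. This bound is exact in the worst case, for every $K$, every $T$ and every pair of powers (Proposition 4).

For example, for strongly convex Lipschitz costs the worst-case number of sweeps is of order $\min\{T/\varepsilon,\varepsilon^{-a}\}$, where

$$a=1,\ 1,\ 2,\ \tfrac83,\ \tfrac{48}{11},\ \tfrac{352}{59}\qquad\text{for}\quad K=2,3,4,5,6,7.$$

Thus the order of relaxation does not affect the worst case for $K\le3$. For $K\ge4$, the full factor $T$ is paid until a threshold is reached.

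Several devices are borrowed. Induction on the number of distinct indices goes back to Amemiya and Ando [1]. Bounding the dual gain by a Bregman distance is from [15, 17]. Building a worst-case function from prescribed values and subgradients follows [14], and nested orders occur in counterexamples on products of projections [9].

In §2 we prove a counting lemma. We apply it to concave programs in §3 and to (1.1) in §4, and we construct the worst cases in §5. Norms are Euclidean, and our terminology is that of [13]. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. A Counting Lemma for Coordinate Ascent

Let $K\ge2$ and consider maximizing

$$\Phi(p)=\phi(p_1,\dots,p_K)+\sum_{k=1}^K\phi_k(p_k),\tag{2.1}$$

where $\phi$ is real valued, concave and continuously differentiable, and each $\phi_k$ is closed, proper and concave.

**The BCR (block coordinate relaxation) Algorithm.** Start from $p^0\in\operatorname{dom}\Phi$. At iteration $r\ge1$, select an index $s^r$, and obtain $p^r$ from $p^{r-1}$ by replacing block $s^r$ with any maximizer of $\Phi$ in that block.

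We assume throughout that these maxima are attained. A run may be finite or infinite. It has *period* $T$ if any $T$ consecutive iterations use every index; $T=\infty$ means no restriction. It is *free-steering* if it uses every index infinitely often. We cut a run into *sweeps*, each ending as soon as it has used every index.

Let $v^r\ge0$ be the optimality gap at $p^r$, and let $V\ge v^0$. We write $N(\varepsilon)$ for the number of sweeps that end with a gap larger than $\varepsilon$.

In each application we attach a vector $z^r$ to $p^r$. Put $I(a,b)=\{s^a,\dots,s^b\}$ and $d(a,b)=\operatorname{diam}\{z^a,\dots,z^b\}$. We will verify that, for $1\le a\le b\le r$,

$$v^{r-1}-v^r\ge\psi(\|z^r-z^{r-1}\|),\tag{2.2}$$

$$\psi(\|z^r-z^b\|/2)\le\omega(d(a,b))\quad\text{if }I(a,r)=I(a,b),\tag{2.3}$$

$$v^b\le\omega(d(a,b))\quad\text{if }I(a,b)=\{1,\dots,K\}.\tag{2.4}$$

Here $\psi$ and $\omega$ are nonnegative and nondecreasing, $\psi(t)>0$ for $t>0$, and $\omega(t)\to0$ as $t\to0$.

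Given $\gamma\ge2$ and $0<\theta\le1$, let $\kappa=\gamma/\theta$ and

$$\beta_0=\beta_1=\gamma,\qquad \beta_m=1+\kappa\beta_{m-2}\,(1-1/\beta_{m-1}).\tag{2.5}$$

With $\rho=\kappa\beta_{m-2}/\beta_{m-1}$ we have $\beta_m-1=\rho(\beta_{m-1}-1)$. Induction gives $1\le\rho\le\kappa$, and hence $\beta_{m-1}\le\beta_m\le\kappa\beta_{m-2}$. For $m\ge2$ and $0<\delta\le1$, the number $\delta^\flat=\delta^{\kappa\beta_{m-2}/\beta_m}$ therefore satisfies

$$\delta^\flat\le\delta,\qquad(\delta^\flat)^{1/\beta_{m-2}}=\delta^{\kappa/\beta_m},\qquad(\delta^\flat)^{1/\beta_{m-1}-1}=\delta^{1/\beta_m-1}.\tag{2.6}$$

[Recursion (2.5) is equivalent to the continued fraction $\beta_m=1+\gamma(\gamma-1)\kappa^{m-1}/\beta_{m-1}$.] Finally, put

$$\mathcal N(\varepsilon,T)=\min\{T^{\gamma-1}\varepsilon^{1-\gamma/\theta},\ \varepsilon^{1-\beta_{K-2}/\theta}\}.$$

**Lemma 1** Suppose that a run satisfies (2.2)–(2.4).

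(a) $N(\varepsilon)$ is bounded by a number depending only on $\varepsilon,K,V,\psi,\omega$.

(b) If $\psi(t)=\mu t^\gamma$, $\omega(t)=Mt^\theta$ and the run has period $T$, then $N(\varepsilon)\le C\mathcal N(\varepsilon,T)$, where $C$ depends only on $K,V,\gamma,\theta,\mu,M$.

**Proof:** A *window* is a set of consecutive iterations $a,\dots,b$. Its *gain* is $v^{a-1}-v^b$ and its *spread* is $d(a-1,b)$. An immediately repeated index gains nothing, so by (2.2) it does not move $z$.

(a) We claim that the spread of a window with at most $m$ indices tends to zero with its gain, uniformly. For $m=1$ this follows from (2.2). In a window with exactly $m\ge2$ indices, consider the shortest initial part that uses them all. It consists of a window with $m-1$ indices and one more iteration, so its spread is small by induction. The rest of the window is controlled by (2.3). This proves the claim.

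By the claim and (2.4), every sweep ending with a gap above $\varepsilon$ gains at least a fixed positive amount. The total gain is at most $V$.

(b) Rescale so that $V=1$. We show by induction that a window with at most $m$ indices and gain $\delta$ has

$$\text{spread}\le C\delta^{1/\beta_m}.\tag{2.7}$$

This is clear if $m\le1$ or $\delta=0$. Let $m\ge2$ and $\delta>0$.

First, a window with exactly $m$ indices and gain $\delta$ contains a window $a,\dots,b$ with the same indices and

$$d(a,b)\le C\delta^{1/\beta_{m-2}}.\tag{2.8}$$

Indeed, take a shortest subwindow that uses all $m$ indices. Then $s^a$ and $s^b$ each occur once in it, so iterations $a+1,\dots,b-1$ use $m-2$ indices. Apply (2.7) to these iterations and (2.2) to iteration $b$.

Now cut the given window into pieces, each ending as soon as it has used all $m$ indices. The last piece may be incomplete. By induction, a piece with gain $\delta_l$ has spread at most $C\delta_l^{1/\beta_{m-1}}$. Let $W$ be the first piece with gain below $\delta^\flat$, or the last piece if there is none. By (2.6), the pieces before $W$ have total spread at most

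$$C\sum_l\delta_l(\delta^\flat)^{1/\beta_{m-1}-1}\le C\delta^{1/\beta_m}.$$

The spread of $W$ is also at most $C\delta^{1/\beta_m}$. If $W$ is not the last piece, then by (2.8) and (2.6) it contains a window $a,\dots,b$ with all $m$ indices and $d(a,b)\le C\delta^{\kappa/\beta_m}$. By (2.3), every later $z^r$ in the given window lies within $C\delta^{1/\beta_m}$ of $z^b$. This proves (2.7).

Consider a sweep with gain $\delta$ and final gap $v$. From (2.4) and (2.8) we get $\delta\ge cv^{\beta_{K-2}/\theta}$. If $T<\infty$, then (2.2) and Hölder's inequality bound its spread by $CT^{1-1/\gamma}\delta^{1/\gamma}$, so also $\delta\ge cT^{1-\gamma}v^\kappa$.

Each of these has the form $\delta\ge\lambda v^\nu$ with $\nu>1$. Hence at most $1+(2^l\varepsilon)^{1-\nu}/\lambda$ sweeps end with a gap in $(2^l\varepsilon,2^{l+1}\varepsilon]$. Summing over the $l\ge0$ with $2^l\varepsilon<1$ gives $N(\varepsilon)\le C(1+1/\lambda)\varepsilon^{1-\nu}$. Q.E.D.

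## 3. Primal Application

The next result removes blockwise strict concavity, continuity of the $\phi_k$, and the bound $T$ from [15, Proposition 1].

**Proposition 1** Suppose that $\Phi$ has bounded level sets. In every free-steering run, $\{p^r\}$ is bounded and its limit points maximize $\Phi$. If $\nabla\phi$ is Lipschitz, then runs of period $T$ satisfy $N(\varepsilon)\le C\mathcal N(\varepsilon,T)$ with $\gamma=2$ and $\theta=1$, where $C$ depends only on the problem and on $V$.

**Proof:** Let $v^r=\max\Phi-\Phi(p^r)$ and $z^r=\nabla\phi(p^r)$. Let $\Delta$ be the diameter of the compact set $\Omega=\{p:\Phi(p)\ge\max\Phi-V\}$, and put

$$D(p',p)=\phi(p)+\langle\nabla\phi(p),p'-p\rangle-\phi(p')\ge0.$$

If $D(p',p)=0$, then $p'$ maximizes $\phi-\langle\nabla\phi(p),\cdot\rangle$, so the two gradients agree. By compactness, $D(p',p)\ge\psi(\|\nabla\phi(p')-\nabla\phi(p)\|)$ on $\Omega\times\Omega$ for some $\psi$ as in §2. If $\nabla\phi$ is $L$-Lipschitz, this is a standard inequality with $\psi(t)=t^2/(2L)$.

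For $k\in I(a,b)$, let $\tau\in[a,b]$ be the last iteration that uses $k$. The $k$th block of $-z^\tau$ is a supergradient of $\phi_k$ at $p_k^b$. So if $p'\in\Omega$ agrees with $p^b$ outside $I(a,b)$, then

$$\Phi(p')-\Phi(p^b)+D(p',p^b)\le\sqrt K\,\Delta\,d(a,b).$$

Taking $a=b$ and $p'=p^{b-1}$ gives (2.2). Taking $p'=p^r$ gives (2.3), and taking $p'$ optimal gives (2.4), with $\omega(t)=\sqrt K\Delta t$. Apply Lemma 1 and the upper semicontinuity of $\Phi$. Q.E.D.

## 4. Dual Application

We return to (1.1). Let $f^*$ be its optimal value and $g_k$ the conjugate of $f_k$.

**Assumption A:**

(a) Each $f_k$ is closed, proper and convex. Moreover, $f_0$ is strictly convex on its domain and $g_0$ is real valued.

(b) The set of optimal solutions is nonempty and bounded.

(c) There is a feasible $\bar x\in\operatorname{dom}f$ such that, for $k=0,\dots,K$, the cone generated by $\operatorname{dom}f_k-\bar x_k$ is polyhedral.

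Part (c) holds if each domain coincides with a polyhedron near $\bar x_k$, for instance if $\bar x_k\in\operatorname{ri}(\operatorname{dom}f_k)$.

[Assumption A of [15] implies ours, when it is read as in the proof given there. It writes $\operatorname{dom}f=S'\cap S''$ with $\operatorname{cl}S'$ polyhedral, and supplies a feasible $\bar x\in S'\cap\operatorname{ri}S''$. The proof takes $S'$ to be closed near feasible points. Near $\bar x$, the domain then equals $\operatorname{cl}S'\cap\operatorname{aff}S''$. Our part (b) is derived in [15, §4].]

Put $\zeta_0=\sum_kA_k^Tp_k$ and $\zeta_k=B_k^Tp_k$. The dual functional is

$$q(p)=\sum_{k\ge1}\langle p_k,b_k\rangle-\sum_{k\ge0}g_k(\zeta_k).$$

It has the form (2.1), since $g_0$ is differentiable. We apply the BCR algorithm to $q$ and recover primal vectors as in [15]. Thus $x_0^r=\nabla g_0(\zeta_0^r)$. For $k=s^r$, the vector $x_k^r$ is any minimizer of $f_k$ subject to $B_kx_k=b_k-A_kx_0^r$. The other $x_k$ are unchanged. All components are defined once the first sweep has ended.

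Let

$$D_k(y,p)=f_k(y)+g_k(\zeta_k)-\langle\zeta_k,y\rangle\ge0.$$

Then $D_k(x_k^r,p^r)=0$ whenever $x_k^r$ is defined. [For $k\ge1$, Assumption A(b) excludes nonzero recession directions of $f_k$ in the kernel of $B_k$. So $u\mapsto\inf\{f_k(y):B_ky=u\}$ is closed and the infimum is attained when finite [13, Theorem 9.2]. Block optimality says that $p_k^r$ is a subgradient of this function at $b_k-A_kx_0^r$.]

We take $z^r=x_0^r$ and $v^r=f^*-q(p^r)$.

**Proposition 2** Under Assumption A, the following hold for every free-steering run:

(a) $\{x^r\}$ is bounded and its limit points solve (1.1). Moreover, $\{x_0^r\}$ converges and $f(x^r)\to f^*$.

(b) $q(p^r)\to f^*$. In fact, $N(\varepsilon)$ has a bound that depends only on $\varepsilon$, $V$ and the problem.

(c) If the set of maximizers of $q$ is nonempty and bounded, then $\{p^r\}$ is bounded and its limit points maximize $q$.

To obtain a rate, we quantify convexity and continuity. Let $\gamma\ge2$ and $0<\theta\le1$.

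**Assumption B:**

(a) For each bounded set there is a $\mu>0$ such that $f_0(y)\ge f_0(x)+\langle\zeta,y-x\rangle+\mu\|y-x\|^\gamma$ for all $x,y$ in the set and all $\zeta\in\partial f_0(x)$.

(b) For each $k=0,\dots,K$, either $\bar x_k\in\operatorname{ri}(\operatorname{dom}f_k)$, or $\operatorname{dom}f_k$ is polyhedral and $f_k$ is $\theta$-Hölder on its bounded subsets.

**Proposition 3** Under Assumptions A and B, (2.2)–(2.4) hold with $\psi(t)=\mu t^\gamma$ and $\omega(t)=Mt^\theta$. Every run of period $T\le\infty$ therefore satisfies

$$N(\varepsilon)\le C\min\{T^{\gamma-1}\varepsilon^{1-\gamma/\theta},\ \varepsilon^{1-\beta_{K-2}/\theta}\}.$$

Also $\mu\|x_0^r-x_0^*\|^\gamma\le v^r$ for any solution $x^*$. The constants $\mu,M,C$ depend only on $V$ and the problem.

Han's projection algorithm [15, §5] is covered with $\gamma=2$ and $\theta=1$, provided the sets have a common point in the relative interior of each nonpolyhedral one. Entropy minimization under feasible linear constraints is covered with $\gamma=2$ and any $\theta<1$. This includes problems with no positive feasible point, for which $q$ has no maximizer.

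Both propositions are proved in Appendix A by means of the following lemma.

**Lemma 2** Let Assumption A hold. Suppose that for all $1\le a\le b$, with $I=I(a,b)$, there is a $y=(y_k)_{k\in I\cup\{0\}}$ that satisfies the constraints indexed by $I$ and

$$\sum_{k\in I\cup\{0\}}D_k(y_k,p^b)\le\omega(d(a,b)).\tag{4.1}$$

Suppose also that $D_0(y_0,p^r)\ge\psi(\|y_0-x_0^r\|)$ for all $r$, whenever $y_0$ is one of these vectors or an iterate. Then (2.2)–(2.4) hold.

**Proof:** If $y$ satisfies the constraints indexed by $I$, expanding the definitions shows that

$$q(p)+\sum_{k\in I\cup\{0\}}D_k(y_k,p)\tag{4.2}$$

does not depend on the $p_k$ with $k\in I$. If $I=\{1,\dots,K\}$, it equals $f(y)\ge f^*$, which gives (2.4).

With $I=\{s^r\}$ and $y=x^r$ we get $q(p^r)-q(p^{r-1})\ge D_0(x_0^r,p^{r-1})$, which gives (2.2).

If $I(a,r)=I(a,b)$, then $q(p^r)\ge q(p^b)$ shows that (4.1) also holds with $p^r$ in place of $p^b$. One of $x_0^r$ and $x_0^b$ is at distance at least $\|x_0^r-x_0^b\|/2$ from $y_0$, and (2.3) follows. Q.E.D.

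## 5. The Bound is Exact

In this section, constants depend only on $K$, $\gamma$ and $\theta$.

**Proposition 4** Let $K\ge2$, $\gamma\ge2$ and $0<\theta\le1$. There are positive constants $\mu,M,c$ for which the following hold:

(a) Let $K\le T\le\infty$ and $0<\varepsilon\le c$. There is a problem satisfying Assumptions A and B, with $x_0$ of dimension at most $K(2K-1)$, and a run of period $T$ with
$$N(\varepsilon)\ge c\,\mathcal N(\varepsilon,T).$$
This run has $v^0\le1$ and satisfies (2.2)–(2.4) with $\psi(t)=\mu t^\gamma$ and $\omega(t)=Mt^\theta$. If $\theta=1$, its block maximizers are unique, and $\{p:q(p)\ge f^*-1\}$ has diameter at most $1/c$.

(b) If $\theta=1$, there is a single problem satisfying Assumptions A and B, a sequence $\varepsilon_n\to0$, and a sequence of runs with $v^0\le1$, such that the $n$th run has $N(\varepsilon_n)\ge\varepsilon_n^{1-\beta_{K-2}+o(1)}$.

For $\gamma=2$ and $\theta=1$, the functions $q$ in (a) have uniformly Lipschitz gradients, so the bound in Proposition 1 is exact as well. The costs are not quadratic, and we do not claim exactness for Han's algorithm.

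We first construct the order of relaxation. Fix $\sigma\in(0,1]$ and $T'\ge1$, and put

$$\delta_*=\max\{\sigma^{\beta_{K-2}},\sigma^\gamma T'^{\,1-\gamma}\},\qquad h=(\delta_*/T')^{1/\gamma},\qquad L_m(\delta)=\min\{\delta^{1/\beta_m},\delta h^{1-\gamma}\}.$$

Then $L_{K-2}(\delta_*)=\sigma$. Each $L_m$ is increasing, and $L_m(\delta)/\delta$ is nonincreasing.

For $m\ge2$ and $h^\gamma\le\delta\le1$, there is a $\delta'\in[h^\gamma,\delta]$ with

$$L_{m-1}(\delta')/\delta'=L_m(\delta)/\delta,\qquad L_{m-2}(\delta')\ge L_m(\delta)^\kappa.\tag{5.1}$$

To see this, let $\hat\delta_m>0$ be the point where the two terms of $L_m$ agree. These points are nondecreasing in $m$, with $\hat\delta_0=h^\gamma$, and $(\hat\delta_m)^\flat=\hat\delta_{m-1}$ by (2.6). If $\delta\ge\hat\delta_m$, take $\delta'=\delta^\flat$ and use (2.6). Otherwise take $\delta'=\min\{\delta,\hat\delta_{m-1}\}$, so that both ratios equal $h^{1-\gamma}$. When $\delta'=\hat\delta_{m-1}$, the inequality follows from the case $\delta=\hat\delta_m$. When $\delta'=\delta$, it follows from $\beta_m\le\kappa\beta_{m-2}$ and $L_m(\delta)\le1$.

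For $h^\gamma\le\delta\le1$ we define intervals $P_m(\delta)$ that carry labelled marks in their interiors.

- $P_0(\delta)$ has length $\delta^{1/\gamma}$ and no marks.
- $P_1(\delta)$ consists of two copies of $P_0(\delta)$, joined at a mark labelled 1.
- For $m\ge2$, $P_m(\delta)$ consists of $P_{m-1}(\delta_0),\dots,P_{m-1}(\delta_n)$, joined at marks labelled $m$. Here $n=\lceil\delta/\delta'\rceil$ and $\delta_l=\max\{\delta',2^{-l}\delta,2^{l-n}\delta\}$.

Note that $\delta_0=\delta_n=\delta$ and $\sum_l\delta_l\le7\delta$. By (5.1) and induction, the length of $P_m(\delta)$ lies between $L_m(\delta)$ and $7^mL_m(\delta)$. The $\gamma$th powers of its gaps sum to at most $7^m\delta$. Every gap is at least $h$, so there are at most $7^m\delta/h^\gamma$ gaps.

Tile the real line with copies of $P_{K-2}(\delta_*)$, joined at marks labelled alternately $K-1$ and $K$. Let $S\in[\sigma,7^{K-2}\sigma]$ be the length of a tile. Number the marks $t_r$, $r\in\mathbb Z$, with $t_0=0$ labelled $K$, and let $s^r$ be the label of $t_r$. Neighbouring marks have different labels. Two tiles make one sweep, and the order has period at most $7^{K-1}T'$.

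For $0\le j\le K-2$, the marks with labels above $j$ cut the line into copies of intervals $P_j(\delta)$. We call these *$j$-cells*, with *parameter* $\delta$. Let $\xi_j$ be the continuous function that vanishes at 0 and increases linearly by 1 across each $j$-cell. The $\xi_j$-length of an interval is nonincreasing in $j$. The construction gives:

(i) Adjacent $j$-cells have parameters within a factor 2, and hence lengths within a factor $C$.

(ii) Consecutive marks labelled $k$ differ by 1 or 2 in $\xi_{j(k)}$, where $j(k)=\min\{\max\{k-1,1\},K-2\}$.

Define unit vectors in $\Re^{2K-2}$ by

$$u(t)=(K-1)^{-1/2}\big(\cos(\pi\xi_j(t)/8),\ \sin(\pi\xi_j(t)/8)\big)_{j=0}^{K-2}.$$

The function $u$ has period $16S$ and satisfies:

(iii) If $|\xi_j(t)-\xi_j(t')|\le10$, then $1-\langle u(t),u(t')\rangle\ge c|\xi_j(t)-\xi_j(t')|^2$.

Let $\tau_k(r)$ be the last mark labelled $k$ in $(-\infty,t_r]$, and put $u_k^r=u(\tau_k(r))$. Let $w_k(r)\le S$ be the distance from $t_r$ to the nearest mark labelled $k$. Note that $w_{K-1}(r)+w_K(r)=S$.

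**Lemma 3** If $r\notin\{i-1,i\}$ and $d=|t_r-t_i|\le8S$, then for some $k$,

$$w_k(i)\,(1-\langle u_k^r,u_k^i\rangle)\ge c\,d^{\kappa}.$$

**Proof:** Let $J$ be the interval between $t_i$ and $t_r$. Let $j$ be the least level at which $J$ has $\xi_j$-length at most 8.

Suppose that $j\le1$. Then $J$ has at most 16 gaps, so $d\le16$. Take $k=s^{i+1}$ if $r>i$, and $k=s^{i-1}$ otherwise. Since $k\ne s^i$, fact (i) gives $w_k(i)\ge cd$. The marks $\tau_k(r)$ and $\tau_k(i)$ are distinct. Since $j(k)\ge j$, fact (ii) shows that they differ in $\xi_{j(k)}$ by between 1 and 10. Now apply (iii).

Suppose that $j\ge2$. Choose a $(j-1)$-cell containing $t_i$, and let $\delta$ be the parameter of the $j$-cell that contains it. By (i), $d\le CL_j(\delta)$. Let $\bar t$ be the endpoint of the $(j-1)$-cell nearest to $t_i$. Then $w_j(i)\ge|t_i-\bar t|$. On each side of $\bar t$ lies a $(j-2)$-cell with parameter at least $\delta'/2$. Every mark labelled $j-1$ is therefore at distance at least $L_{j-2}(\delta')/2$ from $\bar t$. By (5.1),

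$$w_{j-1}(i)+w_j(i)\ge L_j(\delta)^\kappa/2.$$

Choose $k\in\{j-1,j\}$ with $w_k(i)\ge L_j(\delta)^\kappa/4$.

This label occurs in every closed interval of $\xi_{j-1}$-length 2. So the interval $J'$ between $\tau_k(i)$ and $\tau_k(r)$ arises from $J$ by moving each endpoint to the left by at most two units of $\xi_{j-1}$. Since $J$ spans more than eight such units, (i) shows that $J'$ has length at least $cd$. Its $\xi_j$-length is then at least $cd/L_j(\delta)$, and at most 10. By (iii), the product in the lemma is at least $cL_j(\delta)^{\kappa-2}d^2$. This is at least $cd^\kappa$, because $\kappa\ge2$. Q.E.D.

**Proof of Proposition 4:** Write $x_0=z=(z_1,\dots,z_K)$, with $z_k=(\alpha_k,\tilde z_k)\in\Re\times\Re^{2K-2}$, and let the $k$th constraint be $z_k=0$. For $k\ge1$, take $B_k=0$ and let $f_k$ be the indicator of the origin. Then $q=-g_0$.

The intended primal iterates, and associated linear forms, are

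$$z_k^r=w_k(r)\,(1,u_k^r),\qquad e_k^r(z)=\alpha_k-\langle u_k^r,\tilde z_k\rangle.$$

They are periodic in $r$, with period $\Pi$ equal to the number of gaps in 16 tiles. Block $s^r$ of $z^r$ vanishes. Comparing consecutive values of $r$ gives $\|z^r-z^i\|\le\sqrt{2K}\,|t_r-t_i|$. Also $\|z^r\|\le C_0\sigma$, with $C_0=\sqrt{2K}\,7^{K-2}$.

If $\theta=1$, let $\chi(t)=t$, let $\Lambda=1$, and let $Z$ be the whole space. If $\theta<1$, let

$$Z=\{z:\ e_k^r(z)\ge0,\ 0\le\alpha_k\le2S\ \text{ for all }k,r\},$$

which is a product of polyhedra. In this case let $\chi(t)=\min\{\Lambda t,t^\theta\}$ for $t\ge0$. Choose $\Lambda$ so large that $\chi(t)=t^\theta$ at each of the finitely many numbers $e_k^r(z^i)\ge0$. The function $\chi$ is concave, and is $\theta$-Hölder with constant 1.

Let $Q_0=0$ and $Q_r-Q_{r-1}=(t_r-t_{r-1})^\gamma$. Let $\Gamma\le C\delta_*$ be the increase of $Q$ over one tile. For a number $E$ with $\sigma^\gamma\le E\le\sigma^\theta$, define convex functions on $Z$ by

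$$F_r(z)=\eta\Big[Q_r-3E+\sum_{k=K-1}^K\Big(\frac{4E}S-\frac{\Gamma\tau_k(r)}{S^2}\Big)\alpha_k\Big]-\sum_{k=1}^K\chi(e_k^r(z))+\mu_0\|z-z^r\|^\gamma.$$

We claim that, if the constants $\eta\le1/3$ and then $\mu_0$ are chosen small enough,

$$F_r(z^i)\le F_i(z^i),\quad\text{with equality only if }r\equiv i\pmod\Pi.\tag{5.2}$$

The difference $F_i(z^i)-F_r(z^i)$ equals

$$\eta(Q_i-Q_r)+\frac{\eta\Gamma}{S^2}\sum_{k=K-1}^K(\tau_k(r)-\tau_k(i))\,w_k(i)+\sum_ke_k^r(z^i)^\theta-\mu_0\|z^i-z^r\|^\gamma.$$

Adding $\Pi$ to $r$ changes the first two terms by $-16\eta\Gamma$ and $16\eta\Gamma$, and leaves the others unchanged. So we may assume that $0<d=|t_r-t_i|\le8S$. The last term is at least $-C\mu_0d^\gamma$.

If $r=i-1$, the first term is $\eta d^\gamma$ and the next two vanish. Otherwise the third term is at least $cd^\gamma$ by Lemma 3, and the first is at least $-\eta d^\gamma$. The second vanishes unless the closed interval between $t_i$ and $t_r$ contains an endpoint of a tile. In that case $d^\gamma\ge\delta_*$, and the term is at least $-10\eta\Gamma\ge-C\eta d^\gamma$. This proves (5.2). We also require $\mu_0(2C_0)^\gamma\le\eta/2$.

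Let $R$ be the last iteration of the first $\lfloor E/(2\Gamma)\rfloor$ sweeps, so that $Q_R\le E$. Define

$$f_0(z)=\max\{\mu_0\|z\|^\gamma,\ F_0(z),\dots,F_R(z)\}$$

on $Z$, and $f_0=+\infty$ elsewhere.

For $0\le i\le R$ we have $F_i(0)\le-\eta E$. We also have $F_i(z^i)\ge\eta E$, because $\Gamma\tau_k(i)/S\le Q_i$ for $k\ge K-1$. Hence $f^*=f_0(0)=0$ and, by (5.2), $f_0(z^i)=F_i(z^i)$. Since $e_k^i(z^i)=0$, a subgradient $p^i$ of $f_0$ at $z^i$ is given by

$$p_k^i=-\Lambda(1,-u_k^i)+\begin{cases}\eta\,(4E/S-\Gamma\tau_k(i)/S^2)\,(1,0)&\text{if }k\ge K-1,\\0&\text{otherwise.}\end{cases}$$

Only block $s^i$ changes from $p^{i-1}$ to $p^i$, and that block of $\nabla q(p^i)=-z^i$ is zero. So $p^0,\dots,p^R$ is a run of the BCR algorithm. Its gaps are

$$v^i=\langle p^i,z^i\rangle-f_0(z^i)=\eta(3E-Q_i)\in[2\eta E,1].$$

Therefore

$$N(\eta E)\ge\lfloor cE/\delta_*\rfloor.\tag{5.3}$$

We next check the moduli. By Clarkson's inequality, each function $F$ in the maximum satisfies

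$$F\big(\tfrac{y+z}2\big)\le\tfrac12\big(F(y)+F(z)\big)-\mu_0\big\|\tfrac{y-z}2\big\|^\gamma.$$

Hence so does $f_0$, and Assumption B(a) holds globally with $\mu=2^{1-\gamma}\mu_0$.

The coefficients of $\alpha_{K-1}$ and $\alpha_K$ in the bracket have size at most $CE/\sigma\le C\sigma^{\theta-1}$. When $\theta<1$, these variables range over $[0,2S]$. So $f_0$ is $\theta$-Hölder on bounded subsets of $Z$, with constant $C$ on $\|z\|\le2C_0$. Assumptions A and B thus hold with $\bar x=0$.

Given $1\le a\le b\le R$, obtain $y$ from $z^b$ by setting the blocks in $I(a,b)$ to zero. Then $\|z^b-y\|\le\sqrt K\,d(a,b)$, and both $y$ and $2z^b-y$ lie in $Z$. The subgradient inequality gives

$$D_0(y,p^b)\le f_0(y)+f_0(2z^b-y)-2f_0(z^b)\le M\,d(a,b)^\theta.$$

By Lemma 2, (2.2)–(2.4) hold with the stated moduli.

Let $\theta=1$. Then $q(p)\le\max_{\|z\|\le1}f_0(z)-\|p\|\le C-\|p\|$, which bounds the level set. Any block maximizer at iteration $i$ has the same gradient as $p^i$, by the proof of (2.2), and so lies in $\partial f_0(z^i)$. By (5.2), this set is the convex hull of the $p^r$ with $0\le r\le R$ and $r\equiv i\pmod\Pi$. Distinct points of that segment differ in both of the blocks $K-1$ and $K$. So the maximizer is $p^i$.

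(a) Take $E=\sigma^\theta=\varepsilon/\eta$. If $7^{K-1}\le T<\infty$, take $T'=T/7^{K-1}$. If $T=\infty$, take $T'$ so large that $\delta_*=\sigma^{\beta_{K-2}}$. Then $E/\delta_*\ge c\,\mathcal N(\varepsilon,T)$, which is large when $\varepsilon$ is small, and (5.3) gives the assertion.

If $K\le T<7^{K-1}$, use the example with two blocks and $T'=1$, whose order is cyclic. Append $K-2$ scalar variables with costs $|\cdot|^\gamma$, each constrained to be zero and with initial multiplier zero. All the properties above persist. The cyclic order needs $c\varepsilon^{1-\kappa}$ sweeps, which suffices because $T$ is bounded.

(b) Let $f^{(n)}$ be the cost constructed with $\sigma_n=2^{-n^3}$, $E_n=2^{-n^2}\sigma_n$ and $\delta_*=\sigma_n^{\beta_{K-2}}$. Put $f_0=\sup_{n\ge n_0}f^{(n)}$, with $n_0$ large. This function is finite, vanishes at 0, and satisfies the same midpoint inequality. So Assumptions A and B hold.

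Let $z$ be a primal iterate of the $n$th run, so that $f^{(n)}(z)\ge\eta E_n$. Let $F$ be one of the functions $F_r$ that define $f^{(l)}$. If $l<n$, the Lipschitz bound gives

$$F(z)\le-\eta E_l+C\sigma_n<0.$$

If $l>n$, the forms $e_k^r$ occurring in $F$ are nonnegative at $z$, and so

$$F(z)\le C(E_l/\sigma_l)\sigma_n+\mu_0(2C_0\sigma_n)^\gamma<\eta E_n.$$

Thus $f_0(z)=f^{(n)}(z)$, and the $n$th run is also a run for $f_0$, with the same gaps. With $\varepsilon_n=\eta E_n=\sigma_n^{1+o(1)}$, the assertion follows from (5.3). Q.E.D.

## Appendix A

Here we prove Propositions 2 and 3. Constants depend only on the problem and on $V$. After a translation, $\bar x=0$, and hence every $b_k=0$. All multipliers below lie in $\Omega=\{p:q(p)\ge f^*-V\}$, which contains the run.

By (4.2), $\sum_kD_k(0,p)=f(0)-q(p)\le C$. Hence $|g_k(\zeta_k)|\le C$ for all $k$.

By Assumption A(c), the cone generated by $\operatorname{dom}f_k$ is generated by finitely many points $y_{kl}\in\operatorname{dom}f_k$. For these points,

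$$\langle\zeta_k,y_{kl}\rangle\le f_k(y_{kl})+g_k(\zeta_k)\le C.\tag{A.1}$$

Thus $\zeta_k$ lies in a fixed polyhedron whose recession cone is the polar of that cone. A polyhedron is the sum of a polytope and its recession cone, so

$$\zeta_k=\bar\zeta_k+\sum_j\lambda_{kj}n_{kj},\qquad\|\bar\zeta_k\|\le C,\quad\lambda_{kj}\ge0.\tag{A.2}$$

The $n_{kj}$ are finitely many fixed vectors with $\langle n_{kj},\cdot\rangle\le0$ on $\operatorname{dom}f_k$. It follows that

$$f_k(y)+\sum_j\lambda_{kj}|\langle n_{kj},y\rangle|\le C(1+\|y\|)\qquad\text{if }D_k(y,p)\le1.\tag{A.3}$$

**Lemma 4**

(a) The vectors $y$ with $D_0(y,p)\le1$ for some $p\in\Omega$ form a bounded set. All primal iterates satisfy $\|x_k^r\|\le C_1$ for a constant $C_1$.

(b) Suppose that $p^n\in\Omega$, $y^n\to y$ and $D_k(y^n,p^n)\to0$. Then $D_k(y,p^n)\to0$ and $f_k(y^n)\to f_k(y)<\infty$.

**Proof:** (a) Since $g_0$ is real valued, $f_0(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. The first assertion now follows from (A.3). It bounds $x_0^r$, and hence $B_kx_k^r$ for $k\ge1$.

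By Carathéodory's theorem, $B_kx_k^r$ is a nonnegative combination of linearly independent vectors among the $B_ky_{kl}$. The coefficients are therefore bounded. By (A.1), $\langle\zeta_k^r,x_k^r\rangle=\langle p_k^r,B_kx_k^r\rangle\le C$, so $f_k(x_k^r)\le C$. The closed convex set $\{y:f_k(y)\le C,\ \|B_ky\|\le C\}$ has no nonzero recession direction, by Assumption A(b). It is thus bounded.

(b) By (A.3) and lower semicontinuity, $f_k(y)<\infty$. Since $f_k$ is bounded below on bounded sets, (A.3) also bounds each $\lambda_{kj}^n|\langle n_{kj},y^n\rangle|$.

If $\langle n_{kj},y\rangle<0$, it follows that $\lambda_{kj}^n$ is bounded. If $\langle n_{kj},y\rangle=0$, then $\langle n_{kj},y^n-y\rangle\le0$. So (A.2) gives $\limsup\langle\zeta_k^n,y^n-y\rangle\le0$. Now

$$0\le D_k(y,p^n)=D_k(y^n,p^n)+\big[f_k(y)-f_k(y^n)\big]+\langle\zeta_k^n,y^n-y\rangle.$$

Each of the three terms has a nonpositive upper limit, so each tends to zero. Q.E.D.

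**Proof of Proposition 2:** Define

$$\psi(t)=\min\big\{1,\ \inf\{D_0(y,p):p\in\Omega,\ \|y-\nabla g_0(\zeta_0)\|\ge t\}\big\}.$$

Suppose that $\psi(t)=0$ for some $t>0$. By Lemma 4, there are points $y\ne y'$ of $\operatorname{dom}f_0$ and $p^n\in\Omega$ such that $D_0(y,p^n)$ and $D_0(y',p^n)$ both tend to zero. Their sum is at least $f_0(y)+f_0(y')-2f_0((y+y')/2)$, which is positive by strict convexity. This contradiction shows that $\psi(t)>0$ for $t>0$.

Call $(p,I,x)$ a *$t$-configuration* if $p\in\Omega$, $I\subset\{1,\dots,K\}$, and $x=(x_k)_{k\in I\cup\{0\}}$ satisfies

$$\|x_k\|\le C_1,\quad D_k(x_k,p)=0\quad(k\in I\cup\{0\}),\qquad\|A_kx_0+B_kx_k\|\le\|A_k\|\,t\quad(k\in I).$$

The triple $(p^b,I(a,b),x^b)$ is a $d(a,b)$-configuration. Indeed, its $k$th residual is $A_k(x_0^b-x_0^\tau)$, where $\tau\in[a,b]$ is the last iteration that uses $k$.

For each configuration, take the infimum of $\sum_{k\in I\cup\{0\}}D_k(y_k,p)$ over all $y$ that satisfy the constraints indexed by $I$. Let $\omega_0(t)$ be the supremum of these infima over all $t$-configurations. The choice $y=0$ shows that $\omega_0\le C$.

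Along any sequence of configurations with $t\to0$, we may pass to a subsequence on which $I$ is fixed and $x$ converges. The limit satisfies the constraints indexed by $I$. Using it as $y$, Lemma 4(b) shows that $\omega_0(t)\to0$. Hence (4.1) holds with $\omega(t)=\omega_0(t)+t$; when $t=0$, take $y=x$.

Lemmas 2 and 1(a) now give part (b).

For a solution $x^*$, (4.2) yields

$$\psi(\|x_0^r-x_0^*\|)\le D_0(x_0^*,p^r)\le v^r.\tag{A.4}$$

So $x_0^r\to x_0^*$. Since every index recurs, all residuals tend to zero. The sequence $\{x^r\}$ is bounded by Lemma 4(a), and any limit point $x'$ satisfies the constraints. Along the corresponding subsequence, Lemma 4(b) gives $f(x^r)\to f(x')$ and

$$f(x')-q(p^r)=\sum_kD_k(x_k',p^r)\to0.$$

Thus $f(x')=f^*$, which proves (a).

Under the hypothesis of (c), the closed concave function $q$ has compact level sets. So (c) follows from (b). Q.E.D.

**Proof of Proposition 3:** It suffices to find, for every $t$-configuration, a $y$ that satisfies the constraints indexed by $I$, with $\|y\|\le C$ and $\sum_kD_k(y_k,p)\le Mt^\theta$. Assumption B(a) then allows $\psi(t)=\mu t^\gamma$ in Lemma 2 and in (A.4), and Lemma 1(b) applies.

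For $t=0$ take $y=x$, and for $t$ bounded away from zero take $y=0$. So let $t>0$ be small. Say that $k$ is of the *first kind* if $0\in\operatorname{ri}(\operatorname{dom}f_k)$, and of the *second kind* otherwise. Consider the following linear system in $x'=(x_k')_{k\in I\cup\{0\}}$:

- $A_kx_0'+B_kx_k'=0$ for $k\in I$;
- $x_k'\in\operatorname{aff}(\operatorname{dom}f_k)$ for $k$ of the first kind, and $x_k'\in\operatorname{dom}f_k$ for $k$ of the second kind;
- $\langle n_{kj},x_k'\rangle\ge\langle n_{kj},x_k\rangle$ for all $k$ and $j$.

This system has the solution $x'=0$. The point $x$ violates only the first group of conditions, and by at most $Ct$. Hoffman's theorem [5] bounds the distance to the solution set of a consistent linear system by a constant times the violation, where the constant depends only on the coefficient matrix. So there is a solution $x'$ with $\|x'-x\|\le C_2t$. By (A.2),

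$$\langle\zeta_k,x_k-x_k'\rangle\le Ct,\qquad\langle\zeta_k,x_k\rangle\le C.$$

Choose $\rho>0$ so that each $f_k$ of the first kind is bounded on the ball of radius $\rho$ about 0 in $\operatorname{aff}(\operatorname{dom}f_k)$. Put $\nu=C_2t/\rho\le1$ and $y=(1-\nu)x'$. Then $y$ is bounded and satisfies the constraints indexed by $I$. Moreover,

$$D_k(y_k,p)=f_k(y_k)-f_k(x_k)+\langle\zeta_k,x_k-y_k\rangle\le f_k(y_k)-f_k(x_k)+Ct.$$

If $k$ is of the second kind, then $y_k\in\operatorname{dom}f_k$ and $\|y_k-x_k\|\le Ct$. Hence $f_k(y_k)-f_k(x_k)\le Ct^\theta$.

If $k$ is of the first kind, then $y_k=(1-\nu)x_k+\nu e$, where $e=(1-\nu)(x_k'-x_k)/\nu$ lies in the ball above. By convexity, $f_k(y_k)-f_k(x_k)\le\nu\,(f_k(e)-f_k(x_k))\le Ct$.

Summing over $k$ gives the required bound. Q.E.D.
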